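\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\eq}[1]{Eq.~\eqref{#1}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uL}{\underline{\hat L}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\title{A Short Proof that 1/2-Tsallis-INF Identifies the Best Arm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $1/2$-Tsallis-INF algorithm was designed for regret minimization (RM), but its importance-weighted loss estimates can also be used for best-arm identification (BAI). For stochastic bandits and learning rate $\alpha/\sqrt t$, Zhan, Han and Zhang proved that the arm with the smallest cumulative estimate is suboptimal with probability $\Err_t=O(t^{-2+\alpha^2\mu_{i_*}/4+\rho})$ for every $\rho>0$, where $\mu_{i_*}$ is the optimal mean loss. Their proof works on blocks of rounds and needs martingale concentration, an excursion decomposition and a separate second-moment bound. We replace these steps by one elementary drift inequality that holds in every round and in every state. The idea is to track the total exponential weight of the suboptimal arms, and to observe that their Lyapunov function, once rescaled, is concave in this weight. We recover the theorem in full, including its dependence on the number of arms and the gap, with an absolute constant and with $\rho=0$. We also give a short proof of their lower bound $\Omega(t^{-2-\varepsilon})$ for $\mu_{i_*}>0$, which improves it to $\Omega(t^{-2+\kappa})$ for an explicit $\kappa>0$.
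\end{abstract}

\section{Introduction}

A learner in a multi-armed bandit may be judged by the loss it accumulates or by the arm it finally recommends. The first criterion leads to regret minimization (RM) \citep{lai1985}, and the second to best-arm identification (BAI) \citep{audibert2010}. The two are in conflict, because a learner with small regret collects little information about the arms it believes to be bad \citep{bubeck2011}.

It is therefore of interest to know how well a given RM algorithm performs at BAI. An important case is $1/2$-Tsallis-INF \citep{zimmert2021}. This Follow-The-Regularized-Leader (FTRL) algorithm has the best-of-both-worlds property \citep{bubeck2012}: its regret has the optimal order in both stochastic and adversarial environments. Let $\Err_t$ be the probability that the arm with the smallest cumulative loss estimate at round $t$ is not the optimal arm $i_*$. For $d$ arms, minimum gap $\Delta$ and learning rate $\alpha/\sqrt t$ with $0<\alpha<1$, \citet[Theorem~3.1]{zhan2026does} proved that
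\begin{equation}\label{eq:old}
\Err_t\le C_{\alpha,q,\rho}\left(\frac{d^3(\log d)^2}{\Delta^4\,t}\right)^{q}
\qquad\text{whenever } q>0 \text{ and } \rho:=2-\frac{\alpha^2\mu_{i_*}}4-q>0 .
\end{equation}

Their proof applies a Lyapunov function to the difference between the estimate of $i_*$ and the smallest competing estimate. Most of the work is caused by this minimum. It does not move when two competitors are tied, so its drift appears only over blocks of about $d\log d/\Delta^2$ rounds. Inside a block it is controlled by Freedman's inequality and a bound on the maximum over arms. The block estimate holds only on part of the state space, so the trajectory must be cut into excursions. It also holds only after a burn-in period, which is covered by a second-moment bound from \citet{zhan2026last}. In this paper, we show that all of these steps can be avoided.

\subsection{Contributions}

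We prove \eq{eq:old} from a single one-step inequality. It rests on two observations.

First, the sum $S_t$ of the exponential weights of the competitors, taken relative to $i_*$, can replace their minimum. Its drift is computed arm by arm, so ties are harmless. An arm whose estimate has large variance has exponentially small weight, so no state has to be excluded.

Second, a rescaled form of the Lyapunov function of \citet{zhan2026does} is concave in $S_t$. A tangent line then bounds the effect of all suboptimal arms at once, and only their first-moment contribution to $S_t$ is needed.

The proof uses no concentration inequality, no stopping time and no outside lemma. It gives the stronger bound $\Err_t\le 10^5d^4\Delta^{-6}t^{-2+\alpha^2v/4}$, where $v\le\mu_{i_*}$ is the second moment of the optimal loss. By an independent argument, we also shorten the proof of the accompanying lower bound and show that the decay exponent is strictly below $2$ whenever $\mu_{i_*}>0$.

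\subsection{Related Works}

The closest work is \citet{zhan2026does}, and we borrow two ideas from it. One is the shape of the Lyapunov function, which is exponential when the optimal arm leads and quadratic when it trails. The other is the mechanism behind the lower bound: a trailing optimal arm is pushed further back by a well-timed pull. \citet{zhan2026last} extend the block method, with state-dependent block lengths, to bound the simple regret of the sampling distribution. For two arms and any $\alpha>0$, \citet{riou2026} identify a Markov process limit of the estimated gap and the exact leading constant of the regret. Their Theorem~2 implies $\sum_t\Err_t<\infty$ in that case, but does not give the rate in \eq{eq:old}.

Our other tools are classical. Sums of exponential weights and their second-order expansion come from the analyses of Hedge and EXP3 \citep{freund1997,auer2002}. Smoothing a maximum by log-sum-exp in a drift argument is also standard; see \citet{cheng2026} for a recent example. Composing a Lyapunov function with a time-dependent concave map is familiar from the theory of subgeometric convergence of Markov chains \citep{douc2004}.

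\paragraph{Organization}
Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:construct} explains the Lyapunov function. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:cr} concludes. The proof of the upper bound does not use the appendices.

\section{Preliminaries}\label{sec:pre}

This section describes the model and the one property of the algorithm that we use.

\subsection{The Problem Setting and Notation}

There are $d\ge2$ arms. The loss vectors $\ell_1,\ell_2,\ldots\in[0,1]^d$ are i.i.d., with means $\mu_i=\E[\ell_{1,i}]$. We assume throughout that the smallest mean is attained by a unique arm $i_*$, and we write
\[
\Delta:=\min_{i\ne i_*}(\mu_i-\mu_{i_*})\in(0,1],
\qquad
v:=\E[\ell_{1,i_*}^2]\in[\mu_{i_*}^2,\mu_{i_*}].
\]
In round $t$, the learner computes a distribution $p_t$ from its past observations, draws $I_t\sim p_t$ independently of $\ell_t$, and sees $\ell_{t,I_t}$. Its loss estimates are
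\[
\hat\ell_{t,i}:=\frac{\ell_{t,i}\1_{\{I_t=i\}}}{p_{t,i}},
\qquad
\hat L_{t,i}:=\sum_{s=1}^{t-1}\hat\ell_{s,i}.
\]
A \emph{leader} in round $t$ is an arm that minimizes $\hat L_{t,i}$. The learner recommends an arbitrary leader $i_t^*$, and $\Err_t:=\P(i_t^*\ne i_*)$.

\medskip\noindent\textbf{Notation}\quad
Put $M_t:=\min_i\hat L_{t,i}$ and $\uL_{t,i}:=\hat L_{t,i}-M_t$. Let $\mathscr F_t$ be generated by the observations of the first $t$ rounds, and let $\E_t$ and $\P_t$ denote conditioning on $\mathscr F_t$. Then $p_t$ and $\hat L_t$ are $\mathscr F_{t-1}$-measurable, and
\begin{equation}\label{eq:moments}
\E_{t-1}[\hat\ell_{t,i}]=\mu_i,
\qquad
\E_{t-1}[\hat\ell_{t,i}^2]=\frac{\E[\ell_{1,i}^2]}{p_{t,i}}\le\frac1{p_{t,i}}.
\end{equation}

\subsection{FTRL Policy}

We study Algorithm~\ref{alg}, in which $\Delta^{d-1}$ is the probability simplex.

\begin{algorithm}[htbp]
\caption{$1/2$-Tsallis-INF with parameter $0<\alpha\le1$}\label{alg}
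\begin{algorithmic}
\FOR{$t=1,2,\ldots$}
\STATE compute $p_t=\argmin_{p\in\Delta^{d-1}}\bigl\{\frac{\alpha}{\sqrt t}\langle p,\hat L_t\rangle-4\sum_{i}\sqrt{p_i}\bigr\}$
\STATE draw $I_t\sim p_t$, observe its loss, and set $\hat L_{t+1}=\hat L_t+\hat\ell_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The minimizer has positive coordinates, because the square root has infinite slope at $0$. The first-order condition therefore says that $p_{t,i}^{-1/2}-\alpha\hat L_{t,i}/(2\sqrt t)$ does not depend on $i$. In particular, a leader has the largest probability, which lies in $[1/d,1]$. Comparing arm $i$ with a leader gives the bounds, also used by \citet{zhan2026does},
\begin{equation}\label{eq:p}
1+\frac{\alpha\uL_{t,i}}{2\sqrt t}\;\le\;p_{t,i}^{-1/2}\;\le\;\sqrt d+\frac{\alpha\uL_{t,i}}{2\sqrt t}.
\end{equation}
By \eq{eq:p} and induction, $\hat L_t$ is bounded for each fixed $t$, so all expectations below are finite.

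\section{Main Results}\label{sec:main}

We state the upper bound, reduce it to a moment bound, and then state the lower bound.

\subsection{Upper Bound}

\begin{Thm}\label{thm:upper}
Let $0<\alpha\le1$ and $\theta:=\alpha^2v/4$. For every $t\ge1$, Algorithm~\ref{alg} satisfies
\[
\Err_t\le10^5\,\frac{d^4}{\Delta^6}\,t^{-2+\theta}.
\]
\end{Thm}

This contains \eq{eq:old}, with an absolute constant and with the endpoint $\rho=0$ included.

\begin{Cor}\label{cor:old}
Let $0<\alpha\le1$ and $0<q\le2-\alpha^2\mu_{i_*}/4$. For every $t\ge1$,
\[
\Err_t\le3\cdot10^5\,\frac{d^{3q}(\log d)^{2q}}{\Delta^{4q}}\,t^{-q}.
\]
\end{Cor}

\begin{proof}
Let $H:=d^3(\log d)^2/\Delta^4\ge1$. For $t<H$ the claimed bound exceeds $1$. Since $\sqrt d(\log d)^3\ge1/3$ and $\theta\le1/4$, we have $d^4/\Delta^6\le3H^{3/2}\le3H^{2-\theta}$. Also $q\le2-\theta$. Hence, for $t\ge H$,
\begin{equation}\label{eq:H}
d^4\Delta^{-6}t^{-2+\theta}\le3(H/t)^{2-\theta}\le3(H/t)^q,
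\end{equation}
and Theorem~\ref{thm:upper} gives the claim.
\end{proof}

To prove Theorem~\ref{thm:upper}, we set
\begin{equation}\label{eq:par}
\lambda:=\frac{\Delta}{4d},
\qquad
\gamma:=\lambda^2d=\frac{\lambda\Delta}{4}\le\frac1{32},
\qquad
b_t:=2+\gamma(t-1),
\end{equation}
and consider the weights
\[
w_{t,i}:=\exp\bigl(\lambda(\hat L_{t,i_*}-\hat L_{t,i})\bigr),
\qquad
S_t:=\sum_{i\ne i_*}w_{t,i}.
\]
Our Lyapunov function is
\begin{equation}\label{eq:V}
V_t:=h_{b_t}(S_t),
\qquad\text{where}\qquad
h_b(S):=\begin{cases}b^2S,&0<S\le1,\\[2pt](b+\log S)^2,&S\ge1.\end{cases}
\end{equation}

\begin{Thm}\label{thm:moment}
In the setting of Theorem~\ref{thm:upper}, $\E[V_t]\le20\lambda^{-2}t^\theta$ for every $t\ge1$.
\end{Thm}

The proof is in Section~\ref{sec:upper}. Theorem~\ref{thm:upper} follows at once. If $i_t^*\ne i_*$, then $S_t\ge w_{t,i_t^*}\ge1$, and so $V_t\ge b_t^2\ge(\gamma t)^2$. By Markov's inequality and $\lambda\gamma=\Delta^3/(64d^2)$,
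\begin{equation}\label{eq:markov}
\Err_t\le\frac{\E[V_t]}{(\gamma t)^2}\le20\cdot64^2\,\frac{d^4}{\Delta^6}\,t^{-2+\theta}\le10^5\,\frac{d^4}{\Delta^6}\,t^{-2+\theta}.
\end{equation}
Theorem~\ref{thm:moment} also implies the moment bound of \citet[Theorem~3.2]{zhan2026does}; see Appendix~\ref{app:old}.

\subsection{Lower Bound}

\begin{Thm}\label{thm:lower}
Let $0<\alpha\le1$ and $\mu_{i_*}>0$. There are $c>0$ and $t_0$, not depending on $t$, such that Algorithm~\ref{alg} satisfies
\[
\Err_t\ge c\,t^{-2+\kappa}\quad\text{for all }t\ge t_0,
\qquad\text{where}\qquad
\kappa:=\frac{\log2}{4\log d+512/(\alpha^2v)}>0.
\]
\end{Thm}

The proof is in Section~\ref{sec:lower}. The theorem contains the bound $\Omega(t^{-2-\varepsilon})$ of \citet[Theorem~3.3]{zhan2026does}, who asked for a lower bound that reflects $\alpha$. When $\alpha^2v\log d\le1$, we have $\kappa\ge\alpha^2v/750$. In this range, the decay exponent lies between $2-\alpha^2v/4$ and $2-\alpha^2v/750$.

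\section{Construction of the Lyapunov Function}\label{sec:construct}

This section explains \eq{eq:V} and records the properties of $S_t$ and $h_b$ that the proof needs.

\subsection{From the Minimum to a Sum}

\citet{zhan2026does} work with $D_t:=\hat L_{t,i_*}-\min_{i\ne i_*}\hat L_{t,i}$. Since $e^{\lambda D_t}$ is the largest term of $S_t$, the quantity $\lambda^{-1}\log S_t$ is a smooth upper bound on $D_t$. As $\uL_{t,i_*}=\max(D_t,0)$, we obtain
\begin{equation}\label{eq:weights}
e^{\lambda\uL_{t,i_*}}\le\max(1,S_t),
\qquad\text{and hence}\qquad
w_{t,i}\le\max(1,S_t)\,e^{-\lambda\uL_{t,i}}.
\end{equation}
Thus, as an arm falls behind the leader, its weight decays exponentially. By \eq{eq:p}, the variance of its estimate grows only quadratically. This lets us discard the arms with large variance at a cost that is summable over time.

\subsection{Concavity}

As a function of $x=\log S$, the map $h_b$ equals $b^2e^x$ for $x\le0$ and $(b+x)^2$ for $x\ge0$. Up to scaling, this is the shape found by \citet{zhan2026does}. Both branches are convex in $x$, so in that variable one has to control the fluctuations of the competitors. In the variable $S$, the whole function is concave, and these fluctuations can only help.

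\begin{Lem}\label{lem:concave}
For $b\ge2$, the function $h_b$ is increasing and concave on $(0,\infty)$. In particular, $h_b(S)\le b^2S$ for all $S>0$.
\end{Lem}

\begin{proof}
The function is continuous, and its derivative on $(0,1)$ is $b^2$. On $(1,\infty)$ the derivative is $2(b+\log S)/S$, which is positive and decreases from $2b\le b^2$.
\end{proof}

\section{Proof of the Upper Bound}\label{sec:upper}

In this section, we prove Theorem~\ref{thm:moment}. All error terms are multiples of the summable sequence
\[
\delta_t:=\gamma e^{-2\sqrt{\gamma t}}.
\]
We first bound the contribution of the suboptimal arms to the drift of $S_t$.

\begin{Lem}\label{lem:comp}
For every $t\ge1$,
\[
\E_{t-1}\bigl[(S_{t+1}-S_t)\1_{\{I_t\ne i_*\}}\bigr]\le-(\lambda\mu_{i_*}+2\gamma)S_t+\frac{\delta_t}{\lambda}\max(1,S_t).
\]
\end{Lem}

\begin{proof}
Only one estimate changes in a round, so the left-hand side equals $\sum_{i\ne i_*}w_{t,i}\,\E_{t-1}[e^{-\lambda\hat\ell_{t,i}}-1]$.

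If $\uL_{t,i}\le2\sqrt{dt}$, then $1/p_{t,i}\le4d$ by \eq{eq:p}. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, \eq{eq:moments} and $\lambda\Delta=4\gamma$, we get
\[
\E_{t-1}[e^{-\lambda\hat\ell_{t,i}}-1]\le-\lambda\mu_i+2\lambda^2d\le-(\lambda\mu_{i_*}+2\gamma).
\]
The remaining suboptimal arms contribute nonpositive terms. By \eq{eq:weights}, their total weight $W$ is at most $d\,e^{-2\sqrt{\gamma t}}\max(1,S_t)$. The whole sum is therefore at most $-(\lambda\mu_{i_*}+2\gamma)(S_t-W)$. The claim follows from $\lambda\mu_{i_*}+2\gamma\le\lambda(\mu_{i_*}+\Delta)\le\lambda$ and $\lambda d=\gamma/\lambda$.
\end{proof}

Adding the contribution of the optimal arm gives the drift inequality.

\begin{Lem}\label{lem:drift}
Let $c_t:=1+\theta/t+\delta_t$. For every $t\ge1$,
\[
\E_{t-1}[V_{t+1}]\le c_tV_t+\lambda^{-2}b_{t+1}^2\delta_t.
\]
\end{Lem}

\begin{proof}
Write $b:=b_{t+1}=b_t+\gamma$. On the event $\{I_t=i_*\}$ we have $S_{t+1}=S_te^{\lambda\hat\ell_{t,i_*}}$, and off this event $\hat\ell_{t,i_*}=0$.

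\medskip\noindent\textbf{Case 1: $S_t\le1$.}
Here $i_*$ is a leader, so $1/p_{t,i_*}\le d$ and $\lambda\hat\ell_{t,i_*}\le1$. Since $e^y\le1+y+y^2$ on $[0,1]$, we have $\E_{t-1}[e^{\lambda\hat\ell_{t,i_*}}-1]\le\lambda\mu_{i_*}+\gamma$. Together with Lemmas~\ref{lem:concave} and~\ref{lem:comp}, this gives
\[
\E_{t-1}[V_{t+1}]\le b^2\,\E_{t-1}[S_{t+1}]\le b^2(1-\gamma)S_t+\lambda^{-1}b^2\delta_t.
\]
Since $b/b_t\le1+\gamma/2\le e^{\gamma/2}$, the first term is at most $b_t^2S_t=V_t$. The claim follows because $\lambda\le1$.

\medskip\noindent\textbf{Case 2: $S_t>1$.}
Put $x:=\log S_t$ and $z:=b+x$, so that $V_t=(z-\gamma)^2$. We claim that
\[
V_{t+1}\le(z+\lambda\hat\ell_{t,i_*})^2+\frac{2z}{S_t}(S_{t+1}-S_t)\1_{\{I_t\ne i_*\}}.
\]
If $I_t=i_*$, this is an equality. Otherwise, it says that $h_b$ lies below its tangent at $S_t$, which holds by Lemma~\ref{lem:concave}. Now take expectations, using \eq{eq:moments} and Lemma~\ref{lem:comp}. The terms $\pm2z\lambda\mu_{i_*}$ cancel, and
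\[
\E_{t-1}[V_{t+1}]\le z^2-4\gamma z+\frac{\lambda^2v}{p_{t,i_*}}+\frac{2z\delta_t}{\lambda}.
\]
By \eq{eq:weights}, $\lambda\uL_{t,i_*}\le x$. Hence \eq{eq:p}, the Cauchy--Schwarz inequality and $1+x\le z$ give
\[
\frac{\lambda^2v}{p_{t,i_*}}
\le v\left(\sqrt\gamma+\frac{\alpha x}{2\sqrt t}\right)^2
\le v(1+x)\left(\gamma+\frac{\alpha^2x}{4t}\right)
\le\gamma z+\frac\theta t z^2.
\]
Finally, $2z/\lambda\le z^2+\lambda^{-2}$ and $c_t\le3/2$. Therefore
\[
\E_{t-1}[V_{t+1}]\le c_tz^2-3\gamma z+\lambda^{-2}\delta_t\le c_t(z-\gamma)^2+\lambda^{-2}\delta_t,
\]
and the claim follows because $b\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
The functions $e^{-2\sqrt u}$ and $(2+u)^2e^{-2\sqrt u}$ decrease on $[0,\infty)$, so
\[
\sum_{s\ge1}\delta_s\le\int_0^\infty e^{-2\sqrt u}\,\mathrm du=\frac12,
\qquad
\sum_{s\ge1}b_{s+1}^2\delta_s\le\int_0^\infty(2+u)^2e^{-2\sqrt u}\,\mathrm du=\frac{35}4.
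\]
Also $V_1=(2+\log(d-1))^2\le d^2\le\lambda^{-2}/16$. Iterating Lemma~\ref{lem:drift} and using $\theta\le1/4$, we conclude that
\[
\E[V_t]\le\Bigl(\prod_{s<t}c_s\Bigr)\Bigl(V_1+\lambda^{-2}\sum_{s<t}b_{s+1}^2\delta_s\Bigr)
\le e^{\theta(1+\log t)+1/2}\cdot9\lambda^{-2}\le20\lambda^{-2}t^\theta.\qedhere
\]
\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}

In this section, we prove Theorem~\ref{thm:lower}. Write $Z_t:=\hat L_{t,i_*}$. A leader has probability at least $1/d$, so its estimate grows by at most $d$ in one round. Hence
\begin{equation}\label{eq:reduce}
0\le M_t\le d(t-1),
\qquad\text{and so}\qquad
\Err_t\ge\P(Z_t\ge dt).
\end{equation}
We may thus ignore the competitors and study the single nondecreasing process $Z_t$.

Let $K:=d\exp\bigl(128/(\alpha^2v)\bigr)$, so that $K^{4\kappa}=2$. Call round $s$ \emph{high} if $Z_s\ge K^3s$. The next lemma, proved in Appendix~\ref{app:pull}, describes how one pull of $i_*$ leads from a high round to another.

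\begin{Lem}\label{lem:pull}
Suppose that round $s$ is high. Let $z:=Z_s$, let $\sigma:=\inf\{m\ge s:I_m=i_*\}$, and let
\[
G:=\bigl\{z/K^3\le\sigma\le z/K^2\ \text{ and }\ \ell_{\sigma,i_*}\ge v/2\bigr\}.
\]
On $G$, round $\sigma+1$ is high and $Z_{\sigma+1}\le K^4z$. Moreover, $\E_{s-1}[Z_{\sigma+1}^{2-\kappa}\1_G]\ge z^{2-\kappa}$.
\end{Lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $t$. We show by backward induction on $s\le t$ that, whenever round $s$ is high,
\begin{equation}\label{eq:induct}
\P_{s-1}(Z_t\ge dt)\ge\min\left\{1,\Bigl(\frac{Z_s}{K^4dt}\Bigr)^{2-\kappa}\right\}.
\end{equation}
If $Z_s\ge dt$, the left-hand side is $1$. This covers the base case $s=t$. If $Z_s<dt$, then on $G$ the round $\sigma+1$ is high, $s<\sigma+1\le t$, and $Z_{\sigma+1}\le K^4dt$. Apply the induction hypothesis on each event $G\cap\{\sigma=m\}\in\mathscr F_m$, and then Lemma~\ref{lem:pull}:
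\[
\P_{s-1}(Z_t\ge dt)\ge\E_{s-1}\left[\Bigl(\frac{Z_{\sigma+1}}{K^4dt}\Bigr)^{2-\kappa}\1_G\right]\ge\Bigl(\frac{Z_s}{K^4dt}\Bigr)^{2-\kappa}.
\]
This proves \eq{eq:induct}.

To reach a first high round, we start as \citet{zhan2026does} do. Let $E_s$ be the event that $I_m=i_*$ and $\ell_{m,i_*}\ge v/2$ for all $m<s$. It has positive probability, since $p_{m,i_*}>0$ and $\mu_{i_*}>v/2$. On $E_s$, for all $m<s$, we have $M_m=0$ and $Z_m\ge v(m-1)/2$. Then \eq{eq:p} gives
\[
Z_s\ge\sum_{m<s}\frac v2\cdot\frac{\alpha^2Z_m^2}{4m}\ge\frac{\alpha^2v^3}{32}\sum_{m<s}\frac{(m-1)^2}{m}.
\]
The right-hand side grows quadratically in $s$, so there is a deterministic $t_0$ such that round $t_0$ is high on $E_{t_0}$. For $t\ge t_0$, \eq{eq:reduce} and \eq{eq:induct} now give $\Err_t\ge\P(E_{t_0})\,(K^4dt)^{-2+\kappa}$.
\end{proof}

\section{Concluding Remarks}\label{sec:cr}

We have derived the BAI guarantee for $1/2$-Tsallis-INF from a one-step inequality for a concave function of exponential weights. The algorithm enters this proof only through the upper bound on $p_{t,i}^{-1/2}$ in \eq{eq:p}. Theorem~\ref{thm:upper} therefore holds for every sampling rule that satisfies that bound. We have not optimized the factor $d^4/\Delta^6$. When $\mu_{i_*}>0$, our bounds place the decay exponent at $2-\Theta(\alpha^2v)$ for small $\alpha$, but they do not determine its exact value.

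\appendix

\section{Proof of Lemma~\ref{lem:pull}}\label{app:pull}

The definition of $K$ gives $K\ge128d/(\alpha^2v)$ and $\log(K/2)\ge128/(\alpha^2v)$.

Let $s\le m\le z/K^2$. On the event $\{\sigma\ge m\}\in\mathscr F_{m-1}$ we have $Z_m=z\ge K^2m$. Then $z/2\le\uL_{m,i_*}\le z$ by \eq{eq:reduce}, and $\sqrt d\le\alpha z/(2\sqrt m)$. On this event, \eq{eq:p} therefore yields
\begin{equation}\label{eq:window}
\frac{\alpha^2z^2}{16m}\le\frac1{p_{m,i_*}}\le\frac{z^2}{m}.
\end{equation}
On $G$ we have $Z_{\sigma+1}=z+\ell_{\sigma,i_*}/p_{\sigma,i_*}$, so
\[
Z_{\sigma+1}\le z+K^3z\le K^4z,
\qquad
Z_{\sigma+1}\ge\frac{\alpha^2vz^2}{32\sigma}\ge\frac{\alpha^2vK^4}{32}\,\sigma\ge2K^3\sigma\ge K^3(\sigma+1).
\]
This proves the first assertion.

For the second, summing the upper bound on $p_{m,i_*}$ from \eq{eq:window} gives
\[
\P_{s-1}(\sigma\le z/K^2)\le\sum_{m\le z/K^2}\frac{16m}{\alpha^2z^2}\le\frac{16}{\alpha^2K^4}\le\frac12.
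\]
Also $\E[\ell_{1,i_*}^2\1_{\{\ell_{1,i_*}\ge v/2\}}]\ge v-v^2/4\ge v/2$. Let $m$ range over the integers in $[z/K^3,z/K^2]$. Since $z/K^3\ge s\ge1$, these integers are at least $s$, and their reciprocals sum to at least $\log(K/2)$. Using $Z_{m+1}\ge\hat\ell_{m,i_*}$ and conditioning on $\mathscr F_{m-1}$, we obtain
\[
\E_{s-1}[Z_{\sigma+1}^2\1_G]
\ge\frac v2\sum_m\E_{s-1}\left[\frac{\1_{\{\sigma\ge m\}}}{p_{m,i_*}}\right]
\ge\frac{\alpha^2vz^2}{64}\sum_m\frac1m
\ge2z^2.
\]
On $G$ we have $Z_{\sigma+1}^\kappa\le(K^4z)^\kappa=2z^\kappa$. Hence $\E_{s-1}[Z_{\sigma+1}^{2-\kappa}\1_G]\ge z^{2-\kappa}$. \qed

\section{Recovering the Earlier Moment Bound}\label{app:old}

Take $q$ and $H$ as in Corollary~\ref{cor:old} and its proof. The Lyapunov function of \citet{zhan2026does} is $g_t(y)=\Delta^2t^qe^{\lambda y}$ for $y<0$ and $g_t(y)=t^{q-2}(y+\Delta t)^2$ for $y\ge0$. Their Theorem~3.2 states that, for some $\lambda>0$, one has $\E[g_t(D_t)]\le C_{\alpha,q,\rho}\Delta^2H^q$ for all $t>C'_{\alpha,q,\rho}H$.

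Choose $\lambda$ as in \eq{eq:par}. Since $S_t\ge e^{\lambda D_t}$, $b_t\ge\gamma t$ and $\lambda\ge\gamma/\Delta$, on both branches we have
\[
g_t(D_t)\le\Delta^2t^q\,\frac{h_{b_t}(e^{\lambda D_t})}{(\gamma t)^2}\le\Delta^2t^q\,\frac{V_t}{(\gamma t)^2}.
\]
By \eq{eq:markov} and \eq{eq:H}, it follows that $\E[g_t(D_t)]\le3\cdot10^5\,\Delta^2H^q$ for all $t\ge H$.

\end{document}
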